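# Strategyproof Matching with Peer Effects: Near-Optimal Welfare from Reported Friendships

Claude

*Autonomous unpublished manuscript*

## Abstract

When students care about their housemates, a good assignment of students to houses depends on a social network that only the students know. We show that this network can be elicited in dominant strategies, without money and with little loss of welfare. We consider $m$ houses, additive and publicly known house values, and quotas that are either equal or at most an $O(\varepsilon)$ fraction of the market. We give a strategyproof mechanism that, on every undirected network with nonnegative weights, attains a $1-\varepsilon$ fraction of the optimal welfare in expectation, up to an additive error. The error is $O(\varepsilon^{-12}\log^2 m)$ times the value of one best friend per student and one best student per house. The mechanism runs in polynomial time apart from one call to a welfare maximizer.

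For unweighted networks with equal quotas and common house values, welfare is asymptotically optimal once the optimum houses the average student with $\omega(\log^2 m)$ friends. In the same setting, a variant is an $O(\log^2 m)$-approximation on every network. Mutual friendship is essential: with directed friend lists and large equal houses, no strategyproof mechanism guarantees noticeably more than the $1/m$ fraction achieved by a blind lottery.

## 1 Introduction

Universities assign students to houses, schools assign pupils to classes, and firms assign workers to teams. In each case the participants care about who is placed with them. Bodine-Baron, Lee, Chong, Hassibi and Wierman [1] modeled these peer effects by a weighted, undirected social network. They showed that exchange-stable matchings exist, and they bounded the inefficiency of such matchings in terms of the number of houses and the clustering of the network.

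A designer who wants to use the network must first ask for it. Indeed, [1] closes by proposing that students submit lists of friends. This creates an incentive problem. A student may invent or exaggerate friendships in order to join a group, or hide some friends in order to be placed with others. Payments are not available to discourage her.

The known strategyproof mechanisms with welfare guarantees concern special cases: groups without capacities [3, 4], at most one friend per agent [5], or rooms for two [6]. For groups of bounded size, Wright and Vorobeychik [2] compare incentives and welfare experimentally. For large houses and a general network, the natural fallback is a lottery that ignores the reports. With $m$ equal houses it keeps about a $1/m$ fraction of the friendships. To our knowledge, no strategyproof mechanism was known to approach the optimum in this setting.

Our starting point is that *a mutual friendship is known to two people*. A student can therefore be placed using what others say about her. We read the reports of a small random set of informants, and we seat the informants so that their reports cannot help them (Section 3). The difficulty is to find a good matching of everyone else, since no friendship between two of those students is ever observed.

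With respect to algorithms (Section 4), we show that this can be done on every network. We solve a miniature market on some of the informants and then transfer its solution to the full market, one random block at a time. The analysis rests on a sampling inequality whose error is relative to the optimum, whatever the degrees and however many friendships the optimum must cut.

With respect to efficiency (Section 5), our main result is Theorem 4. Suppose house values are additive and public, and quotas are equal or small relative to the market. Then strategyproofness costs an $\varepsilon$ fraction of the welfare, plus $O_\varepsilon(\log^2 m)$ times the value of one best friend per student and one best student per house. The factor $O_\varepsilon(\log^2 m)$ does not depend on the number of students. For unweighted networks with equal quotas and common house values, we also obtain a worst-case ratio of $O(\log^2 m)$ (Theorem 6).

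Three lower bounds accompany these results. The additive error cannot be removed for weighted networks (Example 1). A factor $\log m$ in it is necessary if reports may not affect the reporter's own outcome (Proposition 9). Finally, if friendships need not be mutual, the blind lottery is asymptotically optimal for large equal houses (Theorem 8).

## 2 Model and notation

We use the housing market of [1], with additive house utilities, and add reports to it.

**Matchings.** There is a set $S$ of $n$ students and a set $H$ of $m\ge2$ houses. The quotas $q_h\ge1$ sum to $n$, and $q_{\max}$ is the largest. Vacancies can be represented by friendless students. A *partial matching* is a map $\mu:S\to H\cup\{\bot\}$ that sends at most $q_h$ students to each house $h$. It is a *matching* if it does not use $\bot$. We write $\mu(h)$ for the students in $h$ and $\mu^2(s)$ for the housemates of $s$. Any score of a pair $(s,\bot)$ is zero.

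**Friendship network.** The weights satisfy $w(s,t)=w(t,s)\ge0$ and $w(s,s)=0$. Students $s,t$ are *friends* if $w(s,t)>0$. The total edge weight is $|E|$, and $\omega_s=\max_t w(s,t)$. The network is *unweighted* if all weights are 0 or 1.

**Utilities and social welfare.** Students and houses have utilities
$$U_s(\mu)=D^s_{\mu(s)}+\sum_{t\in\mu^2(s)}w(s,t),\qquad U_h(\mu)=\sum_{s\in\mu(h)}D^h_s ,$$
where all $D$ values are nonnegative. With $a(s,h)=D^s_h+D^h_s$, the welfare is
$$W(\mu)=\sum_s a(s,\mu(s))+\sum_s\sum_{t\in\mu^2(s)}w(s,t).$$
Its maximum is $W^*$. The designer knows $a$ but not $w$.

We say that house values are *common* if $D^s_h=D_h$ for all $s$ and $U_h=0$. This is the setting of the efficiency bounds in [1]. The first sum in $W$ is then the same for all matchings, and we set $a=0$. Adding the constant back preserves our guarantees.

**Mechanisms.** Each student reports nonnegative weights $r_s(t)$, and the reports need not agree with one another. A mechanism maps the reports to a random matching. Welfare is evaluated at truthful reports.

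**Definition 1.** A mechanism is *strategyproof* if the truthful report maximizes each student's expected utility, whatever the others report. It is *universally strategyproof* if this holds for every outcome of its coins.

**Definition 2.** A mechanism is *impartial* if, for every outcome of its coins, $r_s$ affects neither $\mu(s)$ nor $\mu^2(s)$. It is *impartial in expectation* if $r_s$ affects none of the probabilities $\Pr[\mu(s)=h]$ and $\Pr[\mu(s)=\mu(t)]$.

An impartial mechanism is universally strategyproof, even for arbitrary preferences over houses and housemates. A mechanism that is impartial in expectation is strategyproof.

**Granularity.** Our additive error is measured by
$$\Lambda=\Lambda_0+A,\qquad \Lambda_0=\max_\mu\sum_{s\text{ has a friend in }\mu^2(s)}\omega_s,\qquad A=\sum_h\max_s a(s,h).$$
Thus $\Lambda$ counts at most one best friend per student and one best student per house. For unweighted networks with common house values, $\Lambda\le n$.

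We use two simple facts. First,
$$\text{houses of quota at most }Q\text{ together contribute at most }Q\Lambda\text{ to }W(\mu). \tag{1}$$
Second, if $q_{\max}\ge2$, a uniformly random matching puts any two students together with probability at least $q_{\max}^2/(2n^2)\ge1/(2m^2)$. Hence
$$|E|\le m^2W^*. \tag{2}$$

**Solvers.** Maximizing welfare is NP-hard even when $w$ is known, so we separate this problem from the incentive problem. An *$\alpha$-solver* takes any market with known $w$ and returns a matching with expected welfare at least $\alpha W^*$. It can also find partial matchings when the numbers of students and seats differ. To do so, add a worthless single room for each student, and fill the spare seats with friendless students of value zero.

## 3 Existence of impartial mechanisms

A *survey* draws a set $Y$ of informants without looking at any report. It then computes a partial matching $\nu$ of $S\setminus Y$ from the reports of $Y$ alone. To turn a survey into a mechanism, we must seat the informants.

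**Rule 1.** Arrange the seats on a cycle, keeping the seats of each house consecutive. Choose a uniformly random arc of $|Y|$ seats and close every house that meets it. Fill the closed houses, without using the reports, with $Y$ and uniformly random extra students. Every other student follows $\nu$ if it sends her to an open house. The remaining students fill the free seats.

**Rule 2** (equal quotas $q$). Reserve $c=\lceil|Y|/m\rceil$ seats in each house. Seat $Y$ and $mc-|Y|$ uniformly random extra students on the reserved seats, in uniformly random order. Independently, assign the students of each $\nu(h)$ to random distinct seats of $h$. Such a student keeps her seat unless it is reserved or she is an extra. The remaining students fill the free seats.

**Lemma 1.** *Any survey followed by Rule 1 is impartial, and given $Y$ and $\nu$,*
$$\mathbb E\,W(\mu)\ge W(\nu)-\frac{|Y|+5q_{\max}}{n}W^*.$$
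*With equal quotas, any survey followed by Rule 2 is impartial in expectation, and*
$$\mathbb E\,W(\mu)\ge W(\nu)-\frac{4|Y|}{n}W^*-4\Lambda .$$

The proof is in Appendix A. It remains to find a survey with few informants and high welfare.

## 4 Finding matchings from a sample

Our survey has two kinds of informants. *Pilots* form the miniature market. *Witnesses* report on the part of the full matching that has already been built. Below, subscripts such as $<j$ denote unions of blocks.

**Algorithm 1 (Pilots and witnesses).** Fix an integer $K\ge10$, and put $\varepsilon=1/K$ and $\delta=\varepsilon^2$.

1. Make three independent choices for each student. Put her in a uniformly random block $V_1,\dots,V_K$. Put her in the set $I$ of pilots with probability $\delta$. Put her in the set $J$ of witnesses with probability $\delta$. Let $I_j=V_j\cap I$, $N_j=V_j\setminus I$ and $Y=I\cup J$.
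2. Form the *pilot market*, with students $I$, quotas $\lfloor\delta q_h\rfloor$, values $a/\delta$ and weights $(r_s(t)+r_t(s))/(2\delta^2)$. Run the solver on this market alone to obtain a partial matching $\sigma$. Put $k_{jh}=|\sigma(h)\cap I_j|/\delta$.
3. Start with an empty $\nu$. For $j=1,\dots,K$, give each $s\in N_j$ the scores
$$y_j(s,h)=a(s,h)+\frac2\delta\sum_{t\in\nu(h)\cap J\cap N_{<j}}r_t(s)+\frac2\delta\sum_{t\in\sigma(h)\cap I_{>j}}r_t(s).$$
Extend $\nu$ to $N_j$ by a partial assignment of maximum total score that sends at most $k_{jh}$ students to each $h$. Ties are broken by a fixed rule.
4. Remove the witnesses from $\nu$ and output the result $\nu^\circ$.

The output respects the quotas because $\sum_jk_{jh}\le q_h$. Each round of step 3 is a maximum-weight bipartite assignment problem. Also, $\mathbb E|Y|\le2\varepsilon^2n$.

**Theorem 2.** *There is an absolute constant $C$ such that, for all quotas and every undirected network, Algorithm 1 with an $\alpha$-solver satisfies*
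$$\mathbb E\,W(\nu^\circ)\ge(\alpha-C\varepsilon)W^*-C\varepsilon^{-12}\Lambda\ln^2m .$$

The danger is that the solver overfits, by exploiting accidents of the sample that the full market does not share. Lemma 12 in Appendix C rules this out. It shows that, *simultaneously for all placements of the other blocks*, the non-pilots of a block can nearly reproduce the scaled contribution of its pilots.

When the optimum gives each student only a few friends, a second algorithm is useful. It applies to unweighted networks, where a report is a list of friends.

**Algorithm 2 (Anchors).** Let all quotas equal $q\ge2$. Fill $\lfloor q/2\rfloor$ seats of each house with uniformly random students, called *anchors*. For every other student $t$, let $v(t,h)$ be the number of anchors in $h$ who list $t$. Assign these students to the remaining seats so as to maximize $\sum_tv(t,\mu(t))$. Break ties by adding fixed distinct numbers $2^{-1},2^{-2},\dots$ to the scores.

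**Lemma 3.** *On unweighted networks with equal quotas $q\ge2$, Algorithm 2 is universally strategyproof and $\mathbb E\,W(\mu)\ge\Lambda_0/18$.*

## 5 Efficiency of strategyproof mechanisms

We now combine the preceding sections, after placing the approach among related work.

### 5.1 Related models

Without quotas, our market is an additively separable hedonic game. With nonnegative weights, it is then optimal to put everyone together [3], so the difficulty here comes from the quotas. Elkind et al. [5] give truthful mechanisms for allocating land when each agent has at most one friend. Hosseini, Narang and Roy [6] give constant approximations for rooms of two with binary values. Unlike ours, both models also elicit values for the locations.

Separating those who report from those who benefit is the central idea of impartial selection [7, 8]. There, near-optimality is possible when the best candidate has many nominations [9]. Bloch and Olckers [10] use friends' reports to rank agents. In our problem the output is a whole partition, and its value lies mostly in edges that no informant reports.

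Building a partition block by block from samples is due to Goldreich, Goldwasser and Ron [11]. Barak et al. [12] proved a subsampling theorem for constraint problems with nearly regular degrees. For Max-Cut on irregular graphs, see [13, 14, 15]. These results for cuts and constraint problems allow an error proportional to the total edge weight. Our optimum may be only about a $1/m$ fraction of that weight, so such bounds would require degrees polynomial in $m$. We also have to respect quotas.

The proof of Lemma 12 uses multiplicative updates [16] to describe a matching briefly. This is in the spirit of covering bounds from online learning [17] and of graph containers [18]. Capacities are handled through dual prices, as in [19]. The incentive argument for Algorithm 2 is related to truthful maximum matching with binary values [20].

### 5.2 Discussion of results

Our main theorem follows from Lemma 1 and Theorem 2.

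**Theorem 4.** *There is an absolute constant $C$ such that the following holds for every $\varepsilon\in(0,1)$ and every $\alpha$-solver.*

*(a) There is an impartial mechanism that, for all quotas and every undirected network, satisfies*
$$\mathbb E\,W(\mu)\ge\Big(\alpha-\varepsilon-\frac{5q_{\max}}n\Big)W^*-C\varepsilon^{-12}\Lambda\ln^2m .$$

*(b) If the quotas are equal, there is a mechanism that is impartial in expectation and, on every undirected network, satisfies*
$$\mathbb E\,W(\mu)\ge(\alpha-\varepsilon)W^*-C\varepsilon^{-12}\Lambda\ln^2m .$$

*Both mechanisms call the solver once and otherwise run in time polynomial in the input size and $1/\varepsilon$.*

The incentive properties do not depend on the solver, so any heuristic may be used for it. No mechanism can avoid an additive error altogether, as the next example shows.

**Example 1 (A single strong friendship).** Let $a=0$, with one double room and $n-2$ single rooms. The students form $n/2$ couples, each of weight 1. Under any strategyproof mechanism, some couple gets the double room with probability at most $2/n$.

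Let its two members raise their reported weight to $X\ge1$, one after the other. With either weight as her true one, a member simply wants to maximize this probability. So neither change can alter it. On the resulting network $W^*=\Lambda=2X$, while $\mathbb E\,W(\mu)\le(2/n+1/X)W^*$.

For unweighted networks the error has a simple meaning. Let $d^*=W^*/n$ be the average number of friends with whom the optimum houses a student. In the notation of [1], $d^*$ is the average degree times the clustering parameter $\gamma_m^*$. Since $\Lambda\le n$, letting $\varepsilon$ tend to zero slowly gives the following.

**Corollary 5.** *Consider a sequence of unweighted markets with common house values and $d^*/\log^2m\to\infty$. Suppose that the quotas are equal or that $q_{\max}/n\to0$. With an exact solver, strategyproof mechanisms attain expected welfare $(1-o(1))W^*$.*

The condition does not require a dense or well-clustered network, and $\gamma_m^*$ may tend to zero. Combining our two algorithms removes the condition on $d^*$, at the price of a polylogarithmic factor.

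**Theorem 6.** *For unweighted networks with equal quotas $q\ge2$ and common house values, there is a universally strategyproof mechanism, using an exact solver, with $\mathbb E\,W(\mu)\ge W^*/O(\log^2m)$ on every network.*

For comparison, the worst exchange-stable matching in this setting can lose a factor linear in $m$ [1]. Our matchings need not be exchange-stable. However, near-optimality leaves little to be gained by exchanges.

**Proposition 7.** *Let house values be common, and let $\Delta=W^*-W(\mu)$. Take any family of swaps between disjoint pairs of students, and evaluate each swap on its own. The utility gains of the swapping students sum to at most $\frac52\sqrt{\Delta W^*}$.*

Next, suppose that friendship need not be mutual, so that $w(s,t)\in\{0,1\}$ may differ from $w(t,s)$. With equal quotas, a blind lottery attains at least a fraction $(q-1)/(n-1)$ of the optimum, which tends to $1/m$ as $q$ grows. Nothing better is possible, even when the optimum gives students many friends.

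**Theorem 8.** *Fix $m\ge2$, $\gamma>0$ and $d>0$, and let $a=0$. For all sufficiently large equal quotas, every strategyproof mechanism for directed friend lists has a profile with $W^*\ge dn$ and $\mathbb E\,W(\mu)\le(1/m+\gamma)W^*$.*

Thus symmetry, which underlies the existence of stable matchings in [1], is also what makes truthful and efficient assignment possible.

Finally, the threshold in Corollary 5 cannot be lowered below order $\log m$ by impartial mechanisms.

**Proposition 9.** *Fix an integer $k\ge2$ and let $a=0$. For all large $m$ there is a common quota $q$ with the following property. Every mechanism that is impartial in expectation has an unweighted undirected network with $d^*\ge\frac12\lfloor\ln m/(2\ln k)\rfloor$ and $\mathbb E\,W(\mu)\le3W^*/k$.*

The proofs are in Appendix B.

## 6 Concluding remarks

When friendships are mutual, and under the quota conditions of Theorem 4, asking for them truthfully costs little as long as the optimal welfare is large compared with $\Lambda\log^2m$. The result is asymptotic, and we have not tried to optimize its dependence on $\varepsilon$. The incentives in Theorem 4 are exact but weak, since an impartial mechanism leaves a student indifferent among her reports.

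Several questions remain open. For impartial mechanisms, the threshold on $d^*$ lies between $\log m$ and $\log^2m$. We do not know whether a constant ratio is possible in Theorem 6. Our mechanisms also do not elicit private values for the houses. Doing so together with friend lists, or achieving exact stability as well, would complete the proposal made in [1].

## A Incentive proofs

### A.1 Proof of Lemma 1

The report of a non-informant is never read. Put $\ell=|Y|$. Each term of $W(\nu)$ involves one house and at most two students.

*Rule 1.* The house and housemates of an informant are determined by the coins, so the mechanism is impartial.

A given house is closed with probability at most $(\ell+q_{\max})/n$, and there are at most $2q_{\max}$ extras. The welfare bound is trivial if $n-\ell\le5q_{\max}$. Otherwise each term of $W(\nu)$ survives with probability at least
$$\Big(1-\frac{\ell+q_{\max}}n\Big)\Big(1-\frac{4q_{\max}}{n-\ell}\Big)\ge1-\frac{\ell+5q_{\max}}n .$$
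Since $W(\nu)\le W^*$, the bound follows.

*Rule 2.* Condition on $Y$ and the extras. The house of an informant is uniform, and it is independent of the placement of the students on unreserved seats. She therefore lives with each of them with probability $1/m$. The arrangement on the reserved seats ignores the reports. This proves impartiality in expectation.

A student matched by $\nu$ keeps her seat with probability
$$\Big(1-\frac cq\Big)\frac{n-mc}{n-\ell}\ge\Big(1-\frac cq\Big)^2 .$$
Each term is therefore lost with probability at most $4c/q\le4\ell/n+4/q$. Finally, $W^*/q\le\Lambda$ by (1). ∎

### A.2 Proof of Lemma 3

Call the non-anchors *followers*, and fix the coins. Only an anchor's list of followers matters. Tie-breaking makes the optimal assignment unique.

Suppose an anchor in $h$ adds a follower $t$ to her list, and the assignment changes from $\mu$ to $\mu'$. Draw an arc from $\mu(u)$ to $\mu'(u)$ for each follower $u$ who moves. These arcs decompose into simple cycles. Each cycle can be applied on its own to $\mu$, and undone on its own from $\mu'$. Its gain is therefore negative under the old scores and positive under the new ones.

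Only $v(t,h)$ has increased, so every cycle must move $t$ into $h$. Hence there is just one cycle, and $h$ gains $t$ and loses exactly one other follower. Adding a friend to the list thus never hurts the anchor, and adding a non-friend never helps her. The truthful list is optimal.

For welfare, take a matching that attains $\Lambda_0$. The students who have a friend in their house are spanned by disjoint stars. Each star has at most $q$ vertices, and there are at least $\Lambda_0/2$ leaves in total.

Put $q'=\lfloor q/2\rfloor$ and $q''=\lceil q/2\rceil$. Call a leaf *ready* if it is a follower and its center is an anchor. This has probability at least $q'q''/q^2\ge2/9$. Let $X_h$ count the ready leaves whose center is in $h$. Some assignment has score at least $\sum_h\min(q'',X_h)$, and $W(\mu)$ is at least twice the optimal score.

Condition on a given leaf being ready with its center in $h$. Every other center is an anchor of $h$ with probability $(q'-1)/(n-2)$. Hence the conditional mean of $X_h$ is at most $(q-1)+(q'-1)\le3q''$. The leaf's share of $\min(q'',X_h)$ is at least $q''/(q''+X_h)$, whose mean is at least $1/4$ by Jensen's inequality. Therefore
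$$\mathbb E\,W(\mu)\ge2\cdot\frac{\Lambda_0}2\cdot\frac29\cdot\frac14=\frac{\Lambda_0}{18}.\qquad∎$$

## B Proofs of efficiency theorems

### B.1 Proof of Theorems 2 and 4

If $q_{\max}=1$, then $W^*\le\Lambda$ and Theorem 2 is trivial. So assume that (2) holds. Put
$$\rho=(\varepsilon/m)^{14},\qquad L=\ln(1/\rho),\qquad \Gamma=\delta^{-5}L^2(\Lambda+m^3\rho W^*).$$
Since $L\le14m/\varepsilon$ and $L=O(\varepsilon^{-1/2}\ln m)$,
$$K\Gamma=O(\varepsilon W^*+\varepsilon^{-12}\Lambda\ln^2m). \tag{3}$$
The proof uses Lemmas 10–12 from Appendix C.

*Hybrid matchings.* For $0\le j\le K$, let $\pi_j$ place $N_{\le j}$ according to $\nu$ and $I_{>j}$ according to $\sigma$. This is a partial matching, because it sends at most $\sum_ik_{ih}\le q_h$ students to $h$. Give a student multiplicity $g(s)=1$ in blocks up to $j$, and $g(s)=1/\delta$ in later blocks. Define
$$W_j=\sum_sg(s)\,a(s,\pi_j(s))+\sum_{(s,t)}g(s)g(t)\,w(s,t),$$
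where the second sum is over ordered pairs of housemates under $\pi_j$ who lie in different blocks.

The blocks are independent of $\sigma$. So $\mathbb E\,W_0$ is at least $1-\varepsilon$ times the expected welfare of $\sigma$ in the pilot market. By Lemma 10,
$$\mathbb E\,W_0\ge\alpha(1-\varepsilon)^4(W^*-4\varepsilon^{-5}\Lambda). \tag{4}$$

For $s\in V_j$, define
$$p_j(s,h)=2\sum_{t\in\nu(h)\cap N_{<j}}w(s,t),\qquad \hat p_j(s,h)=\frac2\delta\sum_{t\in\nu(h)\cap J\cap N_{<j}}w(s,t),$$
$$z_j(s,h)=a(s,h)+p_j(s,h)+\frac2\delta\sum_{t\in\sigma(h)\cap I_{>j}}w(s,t).$$
Symmetry gives $r_t(s)=w(s,t)$, so $y_j-z_j=\hat p_j-p_j$. Moreover, $W_j-W_{j-1}=G_j-P_j$, where
$$G_j=\sum_{s\in N_j}z_j(s,\nu(s)),\qquad P_j=\frac1\delta\sum_{s\in I_j}z_j(s,\sigma(s))\le W_{j-1}.$$
Call a partial assignment of $N_j$ *feasible* if it respects the capacities $k_{jh}$.

*A good feasible assignment exists.* Condition on the blocks only. Apply Lemma 12 with $R=V_j$, sample $I_j$, and $T=S\setminus V_j$. Take $b(s,t)=2w(s,t)$ for $t\in V_{<j}$ and $b(s,t)=2w(s,t)/\delta$ for $t\in V_{>j}$. This matrix is fixed by the conditioning, and its sum is $B\le2|E|/\delta$.

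Let $\pi$ be the restriction of $\pi_{j-1}$ to those $t\in T$ who share a house with a friend in $I_j$. Then $\beta(\pi)\le2\Lambda_0/\delta$. Also $z^\pi\le z_j$, with equality at each pair $(s,\sigma(s))$ with $s\in I_j$. The lemma holds for all $\pi$ and $\sigma$ at once, so their dependence on the sample is harmless. Using (2), we obtain a feasible $\varphi$ with
$$\sum_{s\in N_j}z_j(s,\varphi(s))\ge(1-7\delta)P_j-e_j,\qquad e_j\ge0,\quad\mathbb E\,e_j=O(\Gamma).$$

*The algorithm does almost as well.* Apply Lemma 11 to both $\nu$ and $\varphi$, and use $p_j\le z_j$. This gives
$$(1+\delta)G_j+e_j'\ \ge\ \sum_{s\in N_j}y_j(s,\nu(s))\ \ge\ \sum_{s\in N_j}y_j(s,\varphi(s))\ \ge\ (1-\delta)\sum_{s\in N_j}z_j(s,\varphi(s))-e_j' .$$
Hence $G_j\ge(1-9\delta)P_j-e_j-2e_j'$. Since $P_j\le W_{j-1}$, we get $W_j\ge(1-9\delta)W_{j-1}-e_j-2e_j'$. Iterating, and using $K\delta=\varepsilon$,
$$\mathbb E\,W_K\ge(1-9\varepsilon)\,\mathbb E\,W_0-O(K\Gamma). \tag{5}$$

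*Removing the witnesses.* We have $W_K=\sum_j\sum_{s\in N_j}(a+p_j)(s,\nu(s))$, and
$$W(\nu^\circ)\ge\sum_j\sum_{s\in N_j}\Big[\mathbf 1_{s\notin J}\,(a+p_j)(s,\nu(s))-\delta\,\hat p_j(s,\nu(s))\Big].$$
For $s\in N_j$, the quantity $(a+p_j)(s,\nu(s))$ depends on $J$ only through $J\cap N_{<j}$. The first terms therefore have total mean $(1-\delta)\mathbb E\,W_K$. By Lemma 11, the subtracted terms have total mean at most $2\delta\,\mathbb E\,W_K+O(K\Gamma)$. So
$$\mathbb E\,W(\nu^\circ)\ge(1-3\delta)\,\mathbb E\,W_K-O(K\Gamma).$$
Together with (3), (4) and (5), this proves Theorem 2.

For Theorem 4, take $K=\lceil C'/\varepsilon\rceil$ for a large absolute constant $C'$, where $\varepsilon$ is now the parameter of that theorem. Follow Algorithm 1 by Rule 1 or Rule 2, and apply Lemma 1 with $\mathbb E|Y|\le2n/K^2$. ∎

### B.2 Proof of Theorem 6

Here $a=0$ and $\Lambda=\Lambda_0$. If $m<20$, a uniformly random matching has expected welfare at least $W^*/(2m)$.

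If $m\ge20$, Theorem 4(a) with $\alpha=1$ and $\varepsilon=1/4$ gives expected welfare at least $W^*/2-C'\Lambda\ln^2m$. Run this mechanism or Algorithm 2, each with probability $1/2$. The result is universally strategyproof.

If $\Lambda\le W^*/(4C'\ln^2m)$, the first mechanism contributes at least $W^*/8$. Otherwise the second contributes at least $\Lambda/36\ge W^*/(144C'\ln^2m)$. ∎

### B.3 Proof of Proposition 7

Let $g$ be the sum of the gains, and assume $g>0$. In a single swap, the common house values cancel, and $W$ changes by twice the total gain of the two students [1].

Perform each swap independently with probability $\theta$. Whether two students live together depends on at most two swaps. The expected welfare is therefore $W(\mu)+2g\theta+c\theta^2$ for some $c$. It is nonnegative at $\theta=1$, so $c\ge-W^*-2g$. It never exceeds $W^*$, so
$$2g\theta(1-\theta)\le\Delta+\theta^2W^*.$$
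Letting $\theta\to0$ shows that $\Delta>0$. Taking $\theta=\frac12\sqrt{\Delta/W^*}$ gives the claim. ∎

### B.4 Proof of Theorem 8

Choose a small $\eta>0$, then an integer $k\ge4m^4/\eta^4$ with $(1-\eta)k/m\ge d$, and then a large quota $q$.

There are $k$ *celebrities*, who list nobody. Every other student $s$ is a *fan*. She draws a set $F_s$ that contains each celebrity independently with probability $\eta$. Independently, with probability $1/m$ she is *keen* and her friends are all the celebrities. Otherwise she is *casual* and her friends are $F_s$.

For an assignment $(C_h)_{h\in H}$ of the celebrities to houses, consider
$$\sum_{s}\sum_h\big|\,|F_s\cap C_h|-\eta|C_h|\,\big|,$$
summed over fans. Its mean is at most $nm\sqrt k$, and its standard deviation is at most $k\sqrt n$. Let $\Xi$ be its maximum over the $m^k$ assignments. For large $q$,
$$\mathbb E\,\Xi\le nm\sqrt k+m^kk\sqrt n\le2m^2q\sqrt k\le\eta^2qk .$$

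Let $c_s$ be the number of celebrities in the house of fan $s$, so that $\sum_sc_s\le qk$. Let $x_s$ be the mean of $c_s$ when $s$ lists all celebrities and the others are truthful. Put $X=\sum_sx_s$.

The keen fans have total expected utility $X/m$. The casual fans therefore have total expected utility at most $\eta(qk-X/m)+\eta^2qk$. On the other hand, a casual fan could list all celebrities, and she would then receive $\eta x_s$ on average. Strategyproofness gives
$$(1-1/m)\,\eta X\le\eta(qk-X/m)+\eta^2qk .$$
Thus $X\le(1+\eta)qk$, and the expected welfare is at most $(1/m+3\eta)qk$.

With probability tending to one as $q\to\infty$, there are $(1-o(1))q$ or more keen fans. Housing as many of them as fit with the celebrities gives $W^*\ge(1-\eta)qk\ge dn$. Hence some profile has $W^*\ge(1-\eta)qk$ and $\mathbb E\,W(\mu)\le(1/m+4\eta)qk$. The theorem follows for small $\eta$. ∎

### B.5 Proof of Proposition 9

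Let $q=1+\lfloor\ln m/(2\ln k)\rfloor$, and include each edge independently with probability $1/k$. By impartiality, $\Pr[\mu(s)=\mu(t)]$ does not depend on whether $st$ is an edge. Averaged over networks, the expected welfare is thus $n(q-1)/k$.

Split the students into $q$ groups of size $m$. Fill $\lceil m/2\rceil$ houses with cliques greedily, taking one student from each group in turn. For each seat there are at least $m/2$ unused candidates, and their edges to the current occupants have not yet been examined. Each candidate fits independently with probability at least $k^{-(q-1)}\ge m^{-1/2}$.

The procedure fails with probability at most $ne^{-\sqrt m/2}$, which is below $1/3$ for large $m$. When it succeeds, $W^*\ge n(q-1)/2$. Some network on which it succeeds has
$$\mathbb E\,W(\mu)\le\frac{3n(q-1)}{2k}\le\frac{3W^*}k.\qquad∎$$

## C Technical lemmas

The first two lemmas use the notation of Appendix B.1.

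**Lemma 10.** *The expected optimum of the pilot market is at least $(1-\varepsilon)^3(W^*-4\varepsilon^{-5}\Lambda)$.*

*Proof.* Take an optimal matching and discard the houses with $q_h<4\varepsilon^{-5}$. By (1), this loses at most $4\varepsilon^{-5}\Lambda$. Retain each pilot independently with probability $1-\varepsilon$, and send the retained pilots to their optimal houses. Empty every house that exceeds its pilot quota.

Condition on one or two given students of a remaining house $h$ being retained pilots. The number of others has mean at most $(1-\varepsilon)\delta q_h$ and variance at most $\delta q_h$. Overflow requires this number to exceed its mean by more than $\varepsilon\delta q_h-2\ge\varepsilon\delta q_h/2$. By Chebyshev's inequality, the probability of overflow is at most $4/(\varepsilon^2\delta q_h)\le\varepsilon$.

After the rescaling of values and weights, each remaining term keeps at least a $(1-\varepsilon)^3$ fraction of its value in expectation. ∎

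**Lemma 11.** *For each $j$ there is a random variable $e_j'\ge0$ with $\mathbb E\,e_j'=O(\Gamma)$ such that every feasible assignment $\varphi$ of $N_j$ satisfies*
$$\sum_{s\in N_j}|\hat p_j-p_j|(s,\varphi(s))\le\delta\sum_{s\in N_j}p_j(s,\varphi(s))+e_j' .$$

*Proof.* Condition on the blocks, the pilots and $\sigma$. Reveal the witnesses one block at a time. The placement of $N_i$ is determined before $J\cap N_i$ is revealed.

If $\xi$ is Bernoulli with mean $\delta$, $u\in[0,1]$ and $|\kappa|\le1$, then $\mathbb E\,e^{\kappa u\xi}\le e^{\delta u(\kappa+\kappa^2)}$. Fix $h$ and $s\in N_j$ with $\omega_s>0$. Apply this bound block by block, with $u=w(s,t)/\omega_s$ and $\kappa=\pm\delta$. We obtain $\mathbb E\,e^{Q_\pm}\le1$, where
$$Q_\pm=\frac{\delta^2}{2\omega_s}\big(\pm(\hat p_j-p_j)-\delta p_j\big)(s,h).$$
Put $\zeta_{sh}=\max(Q_+-L,0)+\max(Q_--L,0)$. Since $\max(x,0)\le e^x$, we have $\mathbb E\,\zeta_{sh}\le2\rho$. Moreover,
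$$|\hat p_j-p_j|(s,h)\le\delta p_j(s,h)+2\delta^{-2}\omega_s(L+\zeta_{sh}).$$

The left side vanishes unless $s$ has a friend in $\nu(h)\cap N_{<j}$. A feasible $\varphi$, together with $\nu$ on $N_{<j}$, is a partial matching. The students with a nonzero term therefore have $\sum\omega_s\le\Lambda_0$. So we may take
$$e_j'=2\delta^{-2}\Big(L\Lambda_0+\sum_{s,h}\omega_s\zeta_{sh}\Big).$$
Its mean is $O(\Gamma)$, by $\sum_s\omega_s\le2|E|$ and (2). ∎

The last lemma is the sampling inequality. Let $R$ and $T$ be finite sets, and let $b:R\times T\to\mathbb R_{\ge0}$ and $a:R\times H\to\mathbb R_{\ge0}$. Put $B=\sum_{s,t}b(s,t)$ and $\beta_t=\max_sb(s,t)$, and let $A\ge\sum_h\max_sa(s,h)$. For $\pi:T\to H\cup\{\bot\}$, define
$$z^\pi(s,h)=a(s,h)+\sum_{t:\pi(t)=h}b(s,t),\qquad\beta(\pi)=\sum_{t:\pi(t)\ne\bot}\beta_t .$$

**Lemma 12.** *Let $1/\delta\ge8$ be an integer, let $0<\rho\le1/e$, and put $L=\ln(1/\rho)$. Let $I$ contain each element of $R$ independently with probability $\delta$. There is a random variable $Z=Z(I)\ge0$ with*
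$$\mathbb E\,Z\le12\delta^{-3}L^2(A+m\rho B)$$
*and the following property. For every $I$, every $\pi$ and every $\sigma:I\to H\cup\{\bot\}$, there is a map $\varphi:R\setminus I\to H\cup\{\bot\}$ with $|\varphi^{-1}(h)|\le|\sigma^{-1}(h)|/\delta$ for all $h\in H$ and*
$$\delta\sum_{s\notin I}z^\pi(s,\varphi(s))\ge(1-7\delta)\sum_{s\in I}z^\pi(s,\sigma(s))-6\delta^{-3}L^2\beta(\pi)-Z .$$

*Proof.* Discard every $t$ with $\beta_t=0$. Fix $\pi$ and prices $\lambda_h\ge0$, and write $z=z^\pi$. Define the surpluses
$$u_s=\max\big(0,\max_h(z(s,h)-\lambda_h)\big),\qquad u_s'=\max\big(0,\max_h((1-\delta)^3z(s,h)-\lambda_h)\big).$$
We will describe the level sets of these surpluses by short codes, and then take a union bound over codes.

A *code* $c$ is a finite multiset of symbols of the forms $(s,h,+)$, $(s,h,-)$ and $h$. Let $n_c(s,h)$ be the number of copies of $(s,h,+)$ minus the number of copies of $(s,h,-)$. For each $t$, the code defines a probability distribution $x_t$ on $H\cup\{\bot\}$ by
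$$x_t(\bot)\propto1,\qquad x_t(h)\propto\rho\exp\Big(\frac{\delta}{2\beta_t}\sum_sn_c(s,h)\,b(s,t)\Big).$$
It also defines estimates $\hat z(s,h)=a(s,h)+\sum_tb(s,t)x_t(h)$. These depend on $c$ but not otherwise on $\pi$.

*Step 1: approximating $z$.* The *size* of a pair $(s,h)$ is $M=\max(z(s,h),\hat z(s,h))$. Call the pair *bad* if $|z(s,h)-\hat z(s,h)|>\delta M$. Start from the empty code. While there is a bad pair, choose one of largest size. Add $(s,h,+)$ if $z>\hat z$ at this pair, and $(s,h,-)$ otherwise.

Consider the potential $\Phi=\sum_t\beta_t\ln(1/x_t(\pi(t)))\ge0$. Initially $\Phi\le L\beta(\pi)+m\rho B$. Let $\kappa=\pm\delta/2$, with the sign of the added symbol. For $y\in[0,1]$ we have $e^{\kappa y}-1\le y(\kappa+\kappa^2)$. Evaluating $z$, $\hat z$ and $a$ at the chosen pair, the change in $\Phi$ is
$$-\kappa(z-a)+\sum_t\beta_t\ln\big(1+x_t(h)(e^{\kappa b(s,t)/\beta_t}-1)\big)\le-\kappa(z-\hat z)+\kappa^2(\hat z-a)\le-\frac{\delta^2M}4 .$$
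The sizes of all chosen pairs therefore sum to at most $4\delta^{-2}(L\beta(\pi)+m\rho B)$.

For $\tau>0$, stop the process as soon as no bad pair has size at least $\tau$. Let $k_\tau$ be the number of steps taken. Each of these steps had size at least $\tau$. So $k_\tau$ is finite, and
$$\int_0^\infty k_\tau\,d\tau\le4\delta^{-2}(L\beta(\pi)+m\rho B). \tag{6}$$
Each symbol used in these steps has $\sum_tb(s,t)\ge|z-\hat z|>\delta\tau$.

*Step 2: encoding the prices.* Put $\bar z_h=\max_sz(s,h)$, so that $\sum_h\bar z_h\le A+\beta(\pi)$. If $\bar z_h\ge\tau+\lambda_h$, let $i_h\ge1$ be the integer with
$$\frac{\tau+\lambda_h}{1-\delta}\le\frac{\tau}{(1-\delta)^{i_h}}<\frac{\tau+\lambda_h}{(1-\delta)^2}.$$
Otherwise let $i_h=0$. Add $i_h$ copies of each $h$ to the code stopped at level $\tau$, and call the result $c_\tau$.

We have $i_h=0$ for $\tau>\bar z_h$, and $i_h\le2+\delta^{-1}\ln(\bar z_h/\tau)$ otherwise. Hence $\int i_h\,d\tau\le2\bar z_h/\delta$. With (6), this gives
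$$\int_0^\infty|c_\tau|\,d\tau\le6\delta^{-2}L\,(\beta(\pi)+A+m\rho B). \tag{7}$$

For any code $c$, let $X(c,\tau)$ be the set of $s\in R$ such that $\hat z(s,h)\ge\tau(1-\delta)^{-i}$ for some house $h$ that occurs exactly $i\ge1$ times in $c$. We claim that
$$\{s:u_s'\ge\tau\}\subseteq X(c_\tau,\tau)\subseteq\{s:u_s\ge\tau\}. \tag{8}$$
If $u_s'\ge\tau$, some $h$ has $z(s,h)\ge(\tau+\lambda_h)/(1-\delta)^3$. Then $i_h\ge1$, and the pair has size at least $\tau$, so it is not bad. Thus $\hat z(s,h)\ge(\tau+\lambda_h)/(1-\delta)^2$, which gives the first inclusion. If $s\in X(c_\tau,\tau)$, some $h$ has $\hat z(s,h)\ge(\tau+\lambda_h)/(1-\delta)$. This pair is not bad either, so $z(s,h)\ge\tau+\lambda_h$. This gives the second inclusion.

*Step 3: a union bound over codes.* Let $\Sigma_\tau$ consist of the symbols $(s,h,\pm)$ with $\sum_tb(s,t)>\delta\tau$, and the symbols $h$ with $\max_sa(s,h)+B\ge\tau$. This alphabet contains every symbol of $c_\tau$. It does not depend on $\pi$, $\lambda$ or $I$, and
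$$\int_0^\infty|\Sigma_\tau|\,d\tau\le3mB/\delta+A .$$

For $X\subseteq R$, put $Q(X)=\delta\big(|X\cap I|-\delta(1+4\delta)|X\setminus I|\big)$. For fixed $X$ we have $\mathbb E\,e^{Q(X)}\le1$. Indeed, each element of $X$ contributes the factor
$$\delta e^\delta+(1-\delta)e^{-\delta^2(1+4\delta)}\le1+\delta^2(1+\delta)-\delta^2(1+4\delta)(1-2\delta),$$
which is at most 1 for $\delta\le1/8$. Summing over all codes on the alphabet $\Sigma_\tau$, define
$$Z_\tau=\ln\sum_c\rho^{|c|}e^{Q(X(c,\tau))}.$$
The empty code contributes 1, so $Z_\tau\ge0$. By Jensen's inequality,
$$\mathbb E\,Z_\tau\le\ln(1-\rho)^{-|\Sigma_\tau|}\le2\rho|\Sigma_\tau| .$$

Every such code satisfies $Q(X(c,\tau))\le L|c|+Z_\tau$. By (8),
$$|\{s\in I:u_s'\ge\tau\}|\le\delta(1+4\delta)\,|\{s\notin I:u_s\ge\tau\}|+\delta^{-1}(L|c_\tau|+Z_\tau).$$
Integrate over $\tau$ and use (7). We find that, for all $\pi$ and $\lambda$ simultaneously,
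$$\sum_{s\in I}u_s'\le\delta(1+4\delta)\sum_{s\notin I}u_s+6\delta^{-3}L^2\beta(\pi)+Z, \tag{9}$$
where
$$Z=6\delta^{-3}L^2(A+m\rho B)+\delta^{-1}\int_0^\infty Z_\tau\,d\tau .$$
This variable depends only on $I$. The last term has mean at most $6\delta^{-2}(A+m\rho B)$, so $\mathbb E\,Z$ obeys the stated bound.

*Step 4: duality.* Put $k_h=|\sigma^{-1}(h)|/\delta$, which is an integer. Let $\varphi$ be a maximum-weight partial assignment of $R\setminus I$, with weights $z$ and capacities $k_h$. Let $V$ be its value. By integrality and duality for bipartite assignment, there are prices $\lambda\ge0$ with
$$V=\sum_hk_h\lambda_h+\sum_{s\notin I}u_s .$$
For these prices, the definition of $u_s'$ and (9) give
$$(1-\delta)^3\sum_{s\in I}z(s,\sigma(s))\le\sum_{s\in I}u_s'+\delta\sum_hk_h\lambda_h\le\delta(1+4\delta)V+6\delta^{-3}L^2\beta(\pi)+Z .$$
Divide by $1+4\delta$, and use $(1-\delta)^3/(1+4\delta)\ge1-7\delta$. ∎
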